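# Acceleration and finite termination of inertial relaxed CQ algorithms under Slater's condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dang, Sun and Xu showed that their inertial relaxed CQ algorithm for the split feasibility problem converges weakly. We determine what the inertia gains under Slater's condition. We work in Hilbert spaces, with convex constraint functions that are bounded on bounded sets and need not be smooth. For each constant inertial parameter in $[0,1)$, used with the original safeguard, we find the exact worst-case asymptotic convergence factor. It is $1-\kappa^{-2}$ without inertia and $1-\kappa^{-1}$ at the parameter $(\kappa-1)/(\kappa+1)$, where $\kappa$ is a local condition number. We then show that a safeguarded schedule of parameters in $[0,1]$ solves every such problem in finitely many steps if and only if it vanishes infinitely often and stays arbitrarily close to one over arbitrarily long stretches. A modified algorithm converges weakly on consistent problems and terminates whenever the solution set has an interior point.

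*2020 Mathematics Subject Classification.* 65K05, 65K10, 47J25, 90C25.

*Key words and phrases.* Split feasibility problem, inertial technique, Slater's condition, linear convergence, finite termination.

## 1. Introduction

Let $H^1,H^2$ be real Hilbert spaces and let $A:H^1\to H^2$ be a nonzero bounded linear operator. Given closed convex sets $C\subset H^1$ and $Q\subset H^2$, the split feasibility problem (SFP) of Censor and Elfving [5] asks for a point $x$ with

$$x\in C,\qquad Ax\in Q. \tag{1.1}$$

Byrne's CQ algorithm [4] uses the projections onto $C$ and $Q$. For level sets of convex functions, Yang [24] replaced these by projections onto subgradient halfspaces $C_k$ and $Q_k$, and Xu [23] studied the resulting relaxed CQ algorithm in Hilbert spaces. Dang, Sun and Xu [7] added the inertial term of Alvarez and Attouch [1]:

$$y^k=x^k+\theta_k(x^k-x^{k-1}),\qquad x^{k+1}=P_{C_k}\big[y^k-\gamma A^*(I-P_{Q_k})Ay^k\big]. \tag{1.2}$$

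Their main theorem [7, Theorem 3.1] gives weak convergence when $\theta_k\le\theta<1$ and a safeguard makes the inertial terms summable. It gives no rate, and the evidence for acceleration is numerical. Later variants use alternated inertia [21], or obtain strong convergence without the safeguard [17].

Linear rates are known under regularity assumptions, for CQ algorithms [22] and for inertial iterations of quasi-contractive operators [13]. For nonsmooth convex inequalities with an error bound, Polyak's estimate [19] depends on the square of a condition number. So does the estimate for the restarted accelerated method of Deng, Lan and Lin [9, Theorem 2.3] in this nonsmooth case.

Finite termination has been obtained by other means. Reflections and over-relaxed projections terminate on suitable polyhedra [11, 14], and the Douglas–Rachford method terminates for special pairs of sets [3]. For general convex inequalities, the usual devices are to tighten the constraints [8, 10] or to lengthen the steps by prescribed amounts [12, 20].

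In this paper we keep the iteration (1.2), its halfspaces, its stepsize range and its safeguard. Under Slater's condition we strengthen the conclusion of [7, Theorem 3.1] in three ways.

- Every run allowed by that theorem reaches a solution or converges linearly in norm.
- For a constant parameter we find the exact worst-case asymptotic factor. Inertia improves it from $1-\kappa^{-2}$ to $1-\kappa^{-1}$, where $\kappa$ is the condition number (3.3).
- We characterize the schedules in $[0,1]$ that give finite termination on every Slater problem. Some of them take all their values in $[0,1)$ and use no information about the problem.

We know of no earlier result of the last two kinds for (1.2). The parameter $(\kappa-1)/(\kappa+1)$ is Nesterov's choice for a smooth strongly convex function of condition number $\kappa^2$ [15]. Its role as critical damping for quadratics is explained by O'Donoghue and Candès [16], who also study restarts. Our main step is to show that the same scalar recurrence controls the nonsmooth problem, through the subgradient of least norm at the limit.

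Slater's condition cannot simply be dropped (Example 5.3). The results just listed are also asymptotic: they do not bound the stopping index, and they do not replace the nonasymptotic estimates of [9, 19].

Section 2 collects the tools. Section 3 proves the results on (1.2). Section 4 treats a modified algorithm that needs only an interior solution in order to terminate. Section 5 contains the examples that prove sharpness.

## 2. Preliminaries

We write $I$ for the identity, $[t]_+=\max\{t,0\}$, and $B(x,r)$ for a closed ball. The projection onto a nonempty closed convex set $D$ satisfies, for $s\in D$,

$$\langle x-P_Dx,x-s\rangle\ge\|x-P_Dx\|^2,\qquad \|P_Dx-s\|^2\le\|x-s\|^2-\|x-P_Dx\|^2. \tag{2.1}$$

**Definition 2.1.** For a convex function $f:H\to\mathbb R$ on a Hilbert space, $\partial f(x)$ is the set of all $\xi$ such that $f(y)\ge f(x)+\langle\xi,y-x\rangle$ for every $y\in H$.

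Suppose that $f$ is also bounded on bounded sets, which is automatic in finite dimensions. Then $f$ is continuous and weakly lower semicontinuous. Its subdifferentials are nonempty, closed, convex, and uniformly bounded on bounded sets; see [2]. The element $w$ of least norm in $\partial f(x)$ is the projection of $0$ onto that set, so

$$\langle w,\xi\rangle\ge\|w\|^2\qquad\text{for all }\xi\in\partial f(x). \tag{2.2}$$

The next lemma is a standard device for Fejér-type sequences [2, 6].

**Lemma 2.1.** *If $\|x'-s\|^2\le\|x-s\|^2+\delta$ for all $s\in B(\hat x,r)$, then*
$$\|x'-\hat x\|^2\le\|x-\hat x\|^2+\delta-2r\|x'-x\|.$$

*Proof.* For $x'\ne x$, take $s=\hat x-r(x'-x)/\|x'-x\|$ and expand. For $x'=x$, take $s=\hat x$. □

**Lemma 2.2** (Opial [18]). *Let $S$ be a nonempty subset of a Hilbert space. If $\|x^k-s\|$ converges for each $s\in S$, and all weak cluster points of $\{x^k\}$ lie in $S$, then $\{x^k\}$ converges weakly to a point of $S$.*

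For $\theta\in[0,1)$ and $\mu\in(0,1]$, define

$$\chi_{\theta,\mu}(z)=z^2-(1-\mu)(1+\theta)z+(1-\mu)\theta .$$

Its discriminant is $(1-\mu)[(1-\theta)^2-\mu(1+\theta)^2]$. Hence, for $\mu<1$,

$$\chi_{\theta,\mu}\text{ has real roots}\iff\theta\le\frac{1-\sqrt\mu}{1+\sqrt\mu}. \tag{2.3}$$

In that case $\theta\le1-\mu$, so the larger root is positive and at least $\sqrt{(1-\mu)\theta}\ge\theta$. For $\kappa\ge1$ put

$$\theta^*(\kappa)=\frac{\kappa-1}{\kappa+1},\qquad
\varrho(\theta,\kappa)=\begin{cases}\text{the larger root of }\chi_{\theta,\kappa^{-2}},&0\le\theta\le\theta^*(\kappa),\\ \theta,&\theta^*(\kappa)<\theta<1.\end{cases} \tag{2.4}$$

In particular, $\varrho(0,\kappa)=1-\kappa^{-2}$ and $\varrho(\theta^*(\kappa),\kappa)=1-\kappa^{-1}$.

## 3. The inertial relaxed CQ algorithm, its rate and its finite termination

### 3.1. The inertial relaxed CQ algorithm

The following assumptions hold throughout the paper.

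(1) The solution set $S$ of (1.1) is nonempty.

(2) $C=\{x:c(x)\le0\}$ and $Q=\{u:q(u)\le0\}$, where $c:H^1\to\mathbb R$ and $q:H^2\to\mathbb R$ are convex and bounded on bounded sets.

Put $f(x)=\max\{c(x),q(Ax)\}$, so that $S=\{x:f(x)\le0\}$. *Slater's condition* means that $f(\hat x)<0$ for some $\hat x$. It is assumed only where stated.

At a point $x^k$, choose any $\xi^k\in\partial c(x^k)$ and $\eta^k\in\partial q(Ax^k)$, and let

$$C_k=\{x:c(x^k)+\langle\xi^k,x-x^k\rangle\le0\},\qquad Q_k=\{u:q(Ax^k)+\langle\eta^k,u-Ax^k\rangle\le0\}.$$

Then $C\subset C_k$ and $Q\subset Q_k$. Fix $\gamma\in(0,2/L)$, where $L=\|A\|^2$, and numbers $\alpha\in(0,1]$ and $\alpha_k\in[\alpha,1]$. With $v^k=x^k-x^{k-1}$ and $\theta_k\ge0$, one step is

$$\begin{aligned}
y^k&=x^k+\theta_kv^k,\\
u^k&=y^k-\gamma A^*(I-P_{Q_k})Ay^k,\\
x^{k+1}&=(1-\alpha_k)y^k+\alpha_kP_{C_k}u^k.
\end{aligned} \tag{3.1}$$

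For $\alpha=1$ this is (1.2). For $\alpha_k<1$ it is the averaged step of [7, Algorithm 4.1].

**Algorithm 3.1**

*Initialization:* Choose $x^0,x^1\in H^1$ and a schedule $\{\tau_k\}\subset[0,1]$.

*Iterative step:* For $k\ge1$, stop if $f(x^k)\le0$. Otherwise compute $x^{k+1}$ from (3.1) with

$$\theta_k=\min\Big\{\tau_k,\ \frac1{k^2\max\{\|v^k\|,\|v^k\|^2\}}\Big\},\qquad\text{where }1/0=\infty. \tag{3.2}$$

The stopping test uses only values already needed for $C_k$ and $Q_k$. The parameters allowed in [7, Theorem 3.1] are exactly those given by schedules with $\tau_k\le\theta<1$. The largest allowed choice corresponds to $\tau_k\equiv\theta$.

To define the condition number, assume Slater's condition and let $f(z)=0$. Let $m(z)$ be the least norm of an element of $\partial f(z)$. The subgradient inequality gives $m(z)\ge-f(\hat x)/\|z-\hat x\|>0$. Put

$$M_c(z)=\lim_{\varepsilon\downarrow0}\ \sup\{\|\xi\|:\xi\in\partial c(x),\ x\in B(z,\varepsilon)\},$$

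and define $M_q(z)$ in the same way from $q$ near $Az$. Set

$$M(z)^2=\frac1\alpha\max\Big\{M_c(z)^2,\ \|A\|M_c(z)M_q(z),\ \frac{M_q(z)^2}{\gamma}\Big\},\qquad \kappa(z)=\max\Big\{1,\frac{M(z)}{m(z)}\Big\}. \tag{3.3}$$

Each $\kappa(z)$ is finite. If $S$ is bounded, these numbers have a common upper bound.

### 3.2. Asymptotic rate of the inertial relaxed CQ algorithm

Write
$$u^k-P_{C_k}u^k=a_k\xi^k,\qquad (I-P_{Q_k})Ay^k=b_k\eta^k,$$
with $a_k,b_k\ge0$, where $a_k=0$ if $u^k\in C_k$ and $b_k=0$ if $Ay^k\in Q_k$. Then

$$v^{k+1}=\theta_kv^k-g^k,\qquad g^k:=y^k-x^{k+1}=\alpha_k(a_k\xi^k+\gamma b_kA^*\eta^k). \tag{3.4}$$

The first two lemmas follow the usual quasi-Fejér argument [6, 7, 23].

**Lemma 3.1.** *For every $s\in S$, the step (3.1) satisfies $\|u^k-s\|\le\|y^k-s\|$ and*

$$\|x^{k+1}-s\|^2\le\|y^k-s\|^2-\omega_k,\qquad \omega_k:=\alpha\big(\|a_k\xi^k\|^2+\gamma(2-\gamma L)\|b_k\eta^k\|^2\big). \tag{3.5}$$

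*Proof.* By (2.1), $\langle b_k\eta^k,Ay^k-As\rangle\ge\|b_k\eta^k\|^2$. Hence
$$\|u^k-s\|^2\le\|y^k-s\|^2-\gamma(2-\gamma L)\|b_k\eta^k\|^2 .$$
Also $\|P_{C_k}u^k-s\|^2\le\|u^k-s\|^2-\|a_k\xi^k\|^2$. Convexity of the squared norm gives (3.5). □

**Lemma 3.2.** *Let an infinite sequence satisfy (3.1) and $y^k-x^k\to0$. Suppose that for every bounded set $D\subset S$ there are summable numbers $\delta_k\ge0$ with*
$$\|y^k-s\|^2\le\|x^k-s\|^2+\delta_k\qquad(s\in D).$$
*Then $\{x^k\}$ converges weakly to a point of $S$. It converges in norm if $S$ has an interior point.*

*Proof.* By (3.5), $\|x^{k+1}-s\|^2\le\|x^k-s\|^2+\delta_k-\omega_k$. Thus $\|x^k-s\|$ converges for every $s\in S$, and $\omega_k\to0$. In particular, $x^k$, $\xi^k$ and $\eta^k$ are bounded, and
$$x^k-P_{C_k}u^k\to0,\qquad Ax^k-P_{Q_k}Ay^k\to0 .$$
The definitions of the halfspaces give
$$c(x^k)\le\langle\xi^k,x^k-P_{C_k}u^k\rangle,\qquad q(Ax^k)\le\langle\eta^k,Ax^k-P_{Q_k}Ay^k\rangle .$$
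So $\limsup f(x^k)\le0$, every weak cluster point lies in $S$, and Lemma 2.2 applies.

If $B(\hat x,r)\subset S$ with $r>0$, take this ball as $D$. Lemma 2.1 yields
$$2r\|v^{k+1}\|\le\|x^k-\hat x\|^2-\|x^{k+1}-\hat x\|^2+\delta_k .$$
Hence $\sum\|v^k\|<\infty$, and the sequence converges in norm. □

Lemma 3.2 applies to every infinite run of Algorithm 3.1. Indeed, $\|y^k-x^k\|\le k^{-2}$, so (3.5) gives $\|x^k-s\|\le\|x^1-s\|+2$. Therefore

$$\|y^k-s\|^2\le\|x^k-s\|^2+(2\|x^1-s\|+5)k^{-2}. \tag{3.6}$$

Under Slater's condition $S$ has an interior point, so an infinite run converges in norm to some $x^*\in S$. Since $f(x^k)>0$ for $k\ge1$, we have $f(x^*)=0$. The next lemma reduces such a run to scalar inequalities.

**Lemma 3.3.** *Assume Slater's condition, and suppose that Algorithm 3.1 does not stop. Let $x^*$ be its limit, let $w$ be the element of least norm in $\partial f(x^*)$, and let $0<\mu<\kappa(x^*)^{-2}$. Put*
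$$f_k=f(x^k),\qquad h_k=\langle w,x^k-x^*\rangle,\qquad p_k=h_{k-1}-h_k-\mu f_{k-1}.$$
*Then $f_k\ge h_k$ and $h_k\to0$. There are $k_0\ge1$ and $K>0$ such that, with $e_k=\|v^k\|-K(h_{k-1}-h_k)$, the following hold for $k\ge k_0$:*

$$p_{k+1}\ge\theta_k(p_k+\mu f_k), \tag{3.7}$$

$$h_{k+1}=h_k-\mu f_k-p_{k+1}\le(1-\mu)h_k-p_{k+1}, \tag{3.8}$$

$$e_{k+1}\le\theta_ke_k,\qquad \|x^k-x^*\|\le Kh_k+\sum_{i>k}[e_i]_+ . \tag{3.9}$$

*Proof.* Clearly $h_k\to0$. The subgradient inequality at $x^*$ gives $f_k\ge h_k$, and (3.8) follows. We have $y^k\to x^*$, and hence $u^k\to x^*$ by Lemma 3.1.

Choose $0<m_1<m(x^*)$ and $M_1>M(x^*)$ with $m_1^2=\mu M_1^2$. Put $\lambda_k=\alpha_k(a_k+\gamma b_k)$. We first show that

$$\langle w,g^k\rangle\ge m_1^2\lambda_k\qquad\text{for large }k. \tag{3.10}$$

Suppose that $a_k>0$ and $\langle w,\xi^k\rangle<m_1^2$ for infinitely many $k$. Along a subsequence of these indices, $\xi^k$ converges weakly to some $\xi$. Since $u^k\notin C_k$, every $x\in H^1$ satisfies
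$$f(x)\ge c(x^k)+\langle\xi^k,x-x^k\rangle>\langle\xi^k,x-u^k\rangle .$$
The last expression tends to $\langle\xi,x-x^*\rangle$, because $u^k\to x^*$ in norm. Thus $\xi\in\partial f(x^*)$ and $\langle w,\xi\rangle\le m_1^2<\|w\|^2$, contrary to (2.2).

If $b_k>0$, then $Ay^k\notin Q_k$, and so $f(x)>\langle A^*\eta^k,x-y^k\rangle$ for all $x$. The same argument shows that $\langle w,A^*\eta^k\rangle\ge m_1^2$ for all large $k$ with $b_k>0$. Now (3.10) follows from (3.4).

Next we show that

$$M_1^2\lambda_k\ge f_k+\theta_k(f_k-f_{k-1})\qquad\text{for large }k. \tag{3.11}$$

If $f_k=q(Ax^k)$, then $\langle\eta^k,Av^k\rangle\ge q(Ax^k)-q(Ax^{k-1})\ge f_k-f_{k-1}$. Since $Ay^k-b_k\eta^k\in Q_k$,
$$f_k+\theta_k(f_k-f_{k-1})\le q(Ax^k)+\theta_k\langle\eta^k,Av^k\rangle\le b_k\|\eta^k\|^2\le\frac{\|\eta^k\|^2}{\alpha\gamma}\lambda_k .$$
If $f_k=c(x^k)$, then likewise $\langle\xi^k,v^k\rangle\ge f_k-f_{k-1}$. Since $y^k-g^k/\alpha_k=P_{C_k}u^k\in C_k$,
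$$f_k+\theta_k(f_k-f_{k-1})\le\frac{\langle\xi^k,g^k\rangle}{\alpha_k}\le\frac{\max\{\|\xi^k\|^2,\ \|A\|\|\xi^k\|\|\eta^k\|\}}{\alpha}\lambda_k .$$
By (3.3), both coefficients of $\lambda_k$ are eventually at most $M_1^2$. This proves (3.11).

Taking the inner product of (3.4) with $-w$ gives

$$h_k-h_{k+1}=\theta_k(h_{k-1}-h_k)+\langle w,g^k\rangle. \tag{3.12}$$

By (3.10) and (3.11), the last term is at least $\mu f_k+\mu\theta_k(f_k-f_{k-1})$. This proves (3.7).

Finally, $\|g^k\|\le\lambda_k\max\{\|\xi^k\|,\|A^*\eta^k\|\}$. By (3.10), there is $K>0$ with $\|g^k\|\le K\langle w,g^k\rangle$ for large $k$. Subtracting $K$ times (3.12) from $\|v^{k+1}\|\le\theta_k\|v^k\|+\|g^k\|$ gives $e_{k+1}\le\theta_ke_k$. Summing $\|v^i\|\le K(h_{i-1}-h_i)+[e_i]_+$ over $i>k$ gives the rest of (3.9). □

**Lemma 3.4.** *In the setting of Lemma 3.3, suppose that $p_j\ge0$ for some $j\ge k_0$. Then $0<h_{k+1}\le(1-\mu)h_k$ for $k\ge j$. Moreover, let $\theta\in[0,1)$ and $\chi=\chi_{\theta,\mu}$.*

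*(a) If $\chi$ has no real root, then the strings of consecutive indices $k\ge j$ with $\theta_k\ge\theta$ have bounded length.*

*(b) If $\chi$ has real roots and $\theta_k\ge\theta$ for all large $k$, then $\limsup h_k^{1/k}$ is at most the larger root.*

*Proof.* Since $f_k>0$, (3.7) gives $p_k\ge0$ for all $k\ge j$. By (3.8), $h_k$ is then strictly decreasing. Its limit is zero, so it is positive, and the first assertion follows from (3.8).

For $k\ge j$ define
$$z_k=1-\mu-\theta\Big(\mu+\frac{p_k}{h_k}\Big)\le1-\mu .$$
Suppose that $\theta_k\ge\theta$. Then (3.7) and (3.8) give

$$p_{k+1}\ge\theta(p_k+\mu h_k)=(1-\mu-z_k)h_k,\qquad 0<h_{k+1}\le z_kh_k. \tag{3.13}$$

Thus $0<z_k<1$ and $p_{k+1}/h_{k+1}\ge(1-\mu-z_k)/z_k$. Substituting this into the definition of $z_{k+1}$, we obtain

$$z_{k+1}\le\psi(z_k),\qquad \psi(z):=(1-\mu)\Big(1+\theta-\frac\theta z\Big)=z-\frac{\chi(z)}z. \tag{3.14}$$

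(a) Here $\Delta:=\min\chi>0$. Along a string, $z_k\in(0,1)$ and $z_{k+1}\le z_k-\Delta$. So the string has at most $1+1/\Delta$ terms.

(b) Let $\beta$ exceed the larger root, and let $k$ be large. While $z_k>\beta$, (3.14) gives $z_{k+1}\le z_k-\chi(\beta)$, where $\chi(\beta)>0$. Once $z_k\le\beta$, monotonicity of $\psi$ gives $z_{k+1}\le\psi(\beta)<\beta$. Hence eventually $h_{k+1}\le\beta h_k$ by (3.13). □

**Theorem 3.1.** *Suppose that Algorithm 3.1 does not stop. Then $\{x^k\}$ converges weakly to some $x^*\in S$. If Slater's condition holds, the convergence is in norm and $f(x^*)=0$. In this case, for every $\kappa\ge\kappa(x^*)$, the factor $R=\limsup\|x^k-x^*\|^{1/k}$ satisfies the following bounds.*

*(a) If $\tau_k\le\theta<1$ for all $k$, then $R\le\max\{\theta,1-\kappa^{-2}\}$.*

*(b) If $\tau_k\equiv\theta\in[0,1)$, then $R\le\varrho(\theta,\kappa)$.*

*For $\alpha=1$, the bound in (b) is attained for every $\kappa>1$ and every $\theta\in[0,1)$.*

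*Proof.* The convergence assertions were obtained above from Lemma 3.2 and (3.6). Let $0<\mu<\kappa^{-2}$ and apply Lemma 3.3.

(a) By (3.7) and (3.9), for $k\ge k_0$,

$$[-p_{k+1}]_+\le\theta[-p_k]_+,\qquad [e_{k+1}]_+\le\theta[e_k]_+ . \tag{3.15}$$

Let $\max\{\theta,1-\mu\}<\beta<1$. Then (3.8) gives $[h_{k+1}]_+\le(1-\mu)[h_k]_++O(\beta^k)$, and so $[h_k]_+=O(\beta^k)$. By (3.9) and (3.15), $R\le\beta$. Let $\beta$ decrease to $\max\{\theta,1-\mu\}$, and then let $\mu\uparrow\kappa^{-2}$.

(b) By (a), $k^2\|v^k\|\to0$. After enlarging $k_0$, we therefore have $\theta_k=\theta$ for $k\ge k_0$. By (3.9) and (3.15),

$$R\le\max\{\theta,\ \limsup[h_k]_+^{1/k}\}. \tag{3.16}$$

There are two alternatives. In the first, $p_k<0$ for all $k\ge k_0$. Then (3.7) forces $\theta>0$ and $p_k+\mu f_k<0$. Hence $h_k\le f_k<-p_k/\mu=O(\theta^k)$, and $R\le\theta$. In the second, $p_j\ge0$ for some $j\ge k_0$, and Lemma 3.4 applies.

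If $\theta>\theta^*(\kappa)$, use (2.3) to take $\mu$ so close to $\kappa^{-2}$ that $\chi_{\theta,\mu}$ has no real root. Lemma 3.4(a) excludes the second alternative, and so $R\le\theta$.

If $\theta\le\theta^*(\kappa)$, then $\chi_{\theta,\mu}$ has real roots, and the larger one is at least $\theta$. By Lemma 3.4(b) and (3.16), this root bounds $R$ in both alternatives. Letting $\mu\uparrow\kappa^{-2}$ proves (b).

Equality holds in Example 5.1(i) when $\theta\le\theta^*(\kappa)$, and in Example 5.2 when $\theta>\theta^*(\kappa)$. □

### 3.3. Finite termination of the inertial relaxed CQ algorithm

Above the threshold $\theta^*(\kappa)$, only the first alternative in the last proof can occur. A single late step without inertia rules it out. To state the result for general schedules, define

$$\tau^*=\inf_{n\ge1}\ \limsup_{k\to\infty}\ \min\{\tau_{k+1},\dots,\tau_{k+n}\}.$$

If $\theta<\tau^*$, then beyond any index there are arbitrarily long strings on which $\tau_k\ge\theta$.

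**Theorem 3.2.** *(a) Assume Slater's condition, and let $\tau_k=0$ for infinitely many $k$. Then Algorithm 3.1 stops at a solution of (1.1) after finitely many steps in each of the following cases:*

- *$\tau^*=1$;*
- *$\tau^*>(\kappa-1)/(\kappa+1)$, where $\kappa\ge1$ satisfies $\kappa(z)\le\kappa$ whenever $f(z)=0$.*

*(b) Let $\alpha=1$. A schedule $\{\tau_k\}\subset[0,1]$ makes Algorithm 3.1 stop on every problem satisfying (1), (2) and Slater's condition, from all starting points, if and only if*

$$\tau_k=0\ \text{ for infinitely many }k\qquad\text{and}\qquad\tau^*=1. \tag{3.17}$$

*Moreover, for no $\kappa>1$ can the strict inequality in (a) be weakened to a non-strict one.*

*Proof.* (a) Suppose that the algorithm does not stop, and let $x^*$ be its limit. In both cases $\tau^*>\theta^*(\kappa(x^*))$. Choose $\theta$ strictly between these two numbers. By (2.3), there is $\mu\in(0,\kappa(x^*)^{-2})$ for which $\chi_{\theta,\mu}$ has no real root. Apply Lemma 3.3 with this $\mu$.

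Choose $j>k_0$ with $\tau_{j-1}=0$. Then $\theta_{j-1}=0$, so (3.7) gives $p_j\ge0$ and (3.9) gives $e_k\le0$ for all $k\ge j$. By Lemma 3.4 and (3.9),
$$\|x^k-x^*\|\le Kh_k=O\big((1-\mu)^k\big).$$
Thus $k^2\|v^k\|\to0$, and (3.2) reduces to $\theta_k=\tau_k$ for large $k$. Since $\theta<\tau^*$, there are arbitrarily long strings of indices $k\ge j$ with $\theta_k\ge\theta$. This contradicts Lemma 3.4(a).

(b) Sufficiency follows from (a). Example 5.1(ii) shows that $\tau^*=1$ is necessary, and Example 5.2 shows that infinitely many zeros are necessary. For the last assertion, apply Example 5.1(i) to the schedule that is $0$ at the perfect squares and $\theta^*(\kappa)$ elsewhere. □

**Remark 3.1.** A schedule in $[0,1)$ satisfying (3.17) is
$$\tau_k=0\ \text{ if }k\text{ is a perfect square},\qquad \tau_k=\frac{k-1}{k+2}\ \text{ otherwise}.$$
With it, Algorithm 3.1 stops or converges weakly under (1) and (2), and it stops whenever Slater's condition also holds.

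If $S$ is bounded and Slater's condition holds, one may replace $(k-1)/(k+2)$ by a constant $\theta<1$ close enough to one. Finite termination then occurs within the parameter range of [7, Theorem 3.1] itself. This covers the test problem [7, Example 5.2], where $C$ is a ball and $(0,0,-0.1,0,0)$ is a Slater point.

## 4. A modified inertial relaxed CQ algorithm and its finite termination

Slater's condition depends on the functions that describe the sets. For example, it fails whenever $c$ is a distance function. In this section the inertia is chosen on line, and termination requires only that $S$ have an interior point.

**Algorithm 4.1**

*Initialization:* Choose $x^0=x^1\in H^1$, a cap $\Theta\in[1,\infty]$, and numbers $\varepsilon_j>0$ with $\sum\varepsilon_j=\infty$ and $\sum\varepsilon_j^2<\infty$. Put $\delta_0=0$.

*Iterative step:* For $k\ge1$, stop if $f(x^k)\le0$. Otherwise compute $x^{k+1}$ from (3.1), and assign to the step the charge

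$$\delta_k=\theta_k\delta_{k-1}+\theta_k(1+\theta_k)\|v^k\|^2. \tag{4.1}$$

The steps are grouped into cycles $j=1,2,\dots$, and $\theta_k$ is chosen as follows.

- The first step of a cycle has $\theta_k=0$.
- At each later step of cycle $j$, $\theta_k$ is the largest number in $[0,\Theta]$ that keeps the total charge of the cycle at most $\varepsilon_j^2$.
- The cycle is complete as soon as its total charge equals $\varepsilon_j^2$.

Finding $\theta_k$ amounts to solving a quadratic equation. For $\Theta=1$, all the parameters lie in $[0,1]$.

**Theorem 4.1.** *Algorithm 4.1 is well defined, and it either stops at a solution of (1.1) or converges weakly to one. If $B(\hat x,r)\subset S$ for some $r>0$, then it stops, and the number $J$ of completed cycles satisfies*

$$\sum_{j=1}^J\varepsilon_j(2r-\varepsilon_j)\le\|x^1-\hat x\|^2. \tag{4.2}$$

*Proof.* Let $k$ be the first step of a cycle, so that $y^k=x^k\notin S$. If $x^{k+1}=x^k$, then (3.5) gives $\omega_k=0$. This implies $Ax^k\in Q_k$ and $x^k\in C_k$, that is, $x^k\in S$. Hence $v^{k+1}\ne0$.

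By induction, at every later step of the cycle the charge is a continuous, strictly increasing and unbounded function of the parameter, and it vanishes at zero. So the parameter is finite and positive, and the charge is positive. Every such step that does not complete the cycle has parameter $\Theta\ge1$, and its charge is at least the preceding one. Therefore each cycle is finite.

Fix $s\in S$ and put $\varphi_k=\|x^k-s\|^2$. We have the identity

$$\|y^k-s\|^2=\varphi_k+\theta_k(\varphi_k-\varphi_{k-1})+\theta_k(1+\theta_k)\|v^k\|^2. \tag{4.3}$$

Starting from $\varphi_1-\varphi_0=\delta_0$, induction with (3.5), (4.1) and (4.3) gives
$$\varphi_{k+1}\le\|y^k-s\|^2\le\varphi_k+\delta_k .$$
Also $\|y^k-x^k\|^2\le\delta_k$ and $\sum\delta_k\le\sum\varepsilon_j^2<\infty$. If the algorithm does not stop, Lemma 3.2 gives weak convergence to a solution.

Now let $B(\hat x,r)\subset S$ and take $s=\hat x$. Define $t_0=0$ and $t_k=\theta_kt_{k-1}+\|g^k\|$. By (3.4), $\|v^{k+1}\|\le t_k$. Lemmas 2.1 and 3.1 give $\varphi_{k+1}\le\|y^k-\hat x\|^2-2r\|g^k\|$. Another induction with (4.3) yields

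$$\varphi_{k+1}-\varphi_k\le\delta_k-2rt_k. \tag{4.4}$$

Consider a completed cycle $j$, with first step $i$. Put $T_{i-1}=0$ and $T_k=t_i+\dots+t_k$. We claim that throughout the cycle

$$\delta_k\le T_k^2-T_{k-1}^2. \tag{4.5}$$

This holds for $k=i$, because $\delta_i=0$. If it holds for $k-1$, then $\delta_{k-1}\le t_{k-1}(2T_{k-1}-t_{k-1})$. Using $\|v^k\|\le t_{k-1}$ and $\theta_kt_{k-1}\le t_k$, we get
$$\begin{aligned}
\delta_k&\le\theta_kt_{k-1}(2T_{k-1}-t_{k-1})+\theta_k(1+\theta_k)t_{k-1}^2\\
&=\theta_kt_{k-1}(2T_{k-1}+\theta_kt_{k-1})\\
&\le t_k(2T_{k-1}+t_k),
\end{aligned}$$
which is (4.5).

Summing (4.5) shows that the sum of the $t_k$ over the cycle is at least $\varepsilon_j$. By (4.4), the change in $\varphi_k$ over the cycle is at most $\varepsilon_j^2-2r\varepsilon_j$. Adding over the first $J$ cycles proves (4.2). The left side of (4.2) tends to infinity with $J$, so only finitely many cycles are completed. Since every cycle is finite, the algorithm stops. □

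**Remark 4.1.** For $\Theta=\infty$, a completed cycle has two steps, so the algorithm takes at most $2J+1$ steps. This case is essentially Polyak's prescribed over-relaxation [20], and (4.2) has the form of the classical bound for that method; see also [12]. Theorem 4.1 shows that parameters in $[0,1]$ suffice for termination, with the same bound on the number of cycles. For $\Theta=1$ we give no bound on the length of a cycle.

## 5. Examples

In all three examples $\alpha=1$ and $L=1$. In Examples 5.1(ii), 5.2 and 5.3, the stepsize $\gamma\in(0,2)$ is arbitrary.

**Example 5.1** (too little inertia). Let $H^1=\mathbb R$, $H^2=\mathbb R^2$ and
$$Ax=(\sigma x,\sqrt{1-\sigma^2}\,x),\qquad c\equiv-1,\qquad q(u)=u_1,$$
where $0<\sigma\le1$ and $\mu:=\gamma\sigma^2<1$. Then $S=(-\infty,0]$ and Slater's condition holds. The only zero of $f$ is $0$, and $\kappa(0)=\mu^{-1/2}$. Every value $\kappa>1$ arises, for example from $\gamma=1$ and $\sigma=1/\kappa$.

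Start from $x^0=x^1=1$. The step is $x^{k+1}=y^k-\mu[y^k]_+$. Hence $d_k=x^{k-1}-x^k$ satisfies

$$d_1=0,\qquad d_{k+1}=\theta_kd_k+\mu[y^k]_+\ge0. \tag{5.1}$$

(i) Let $\kappa=\mu^{-1/2}$, and suppose that $\tau_k\le\theta\le\theta^*(\kappa)$ for all $k$. Put $\varrho=\varrho(\theta,\kappa)\in(0,1)$. If $x^k\ge\varrho x^{k-1}>0$, then
$$y^k\ge x^k-\theta d_k\ge\Big(1+\theta-\frac\theta\varrho\Big)x^k=\frac{\varrho}{1-\mu}\,x^k,$$
and so $x^{k+1}\ge\varrho x^k$. By induction, $x^k\ge\varrho^{k-1}$ for all $k$. The algorithm never stops, its limit is $0$, and $R\ge\varrho(\theta,\kappa)$.

(ii) Let the schedule satisfy $\tau^*<1$. Then there are $\theta\in(0,1)$ and $n$ such that any $n$ consecutive terms of the schedule include one that is at most $\theta$. A product of $i$ consecutive terms is therefore at most $\theta^{\lfloor i/n\rfloor}$. Choose $\beta\in(\theta^{1/n},1)$ and put
$$\Gamma=\sum_{i\ge0}\theta^{\lfloor i/n\rfloor}\beta^{-i}<\infty .$$
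Take $\sigma$ so small that $\mu\Gamma\le1-\beta$.

Suppose that $x^{j+1}\ge\beta x^j$ for $1\le j<k$. Then $x^j>0$ and $[y^j]_+\le x^j$ for $1\le j\le k$. By (5.1),
$$d_{k+1}\le\mu\sum_{i=0}^{k-1}\theta^{\lfloor i/n\rfloor}x^{k-i}\le\mu\Gamma x^k\le(1-\beta)x^k .$$
Thus $x^{k+1}\ge\beta x^k>0$, and the algorithm never stops.

**Example 5.2** (sliding along the boundary). Suppose that $\tau_k>0$ for all $k>N$, where $N\ge0$. Let $H^1=H^2=\mathbb R^2$, $A=I$ and $q\equiv-1$. We construct the iterates first and the function $c$ afterwards.

Put $x^0=0$ and $x^k=x^{k-1}+d_k(1,\nu_k)$, where $d_k=1$ and $\nu_k=0$ for $1\le k\le N+1$. For $k>N$, compute $\theta_k>0$ from (3.2) and set

$$\nu_{k+1}=\nu_k+3^{-k},\qquad d_{k+1}=\theta_kd_k\,\frac{1+\nu_k^2}{1+\nu_k\nu_{k+1}}. \tag{5.2}$$

Then $0\le\nu_k<1/2$, and $0<d_{k+1}\le\min\{d_k,k^{-2}\}$ for $k>N$. So $x^k$ converges to some $x^*$. Define
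$$n^k=\begin{cases}(-3^{-k},0),&k\le N,\\(\nu_k,-1),&k>N,\end{cases}\qquad l_k(x)=\langle n^k,x-x^{k+1}\rangle,\qquad c=\sup_{k\ge1}l_k .$$
The function $c$ is convex and Lipschitz, and $(N+2,t)$ is a Slater point for large $t$.

We have $l_k(x^k)=3^{-k}d_{k+1}>0$. The other affine functions are smaller at $x^k$:

- If $j<k$, then $l_j(x^k)=\sum_{i=j+2}^k\langle n^j,v^i\rangle\le0$.
- If $k<j\le N$, then $l_j(x^k)=3^{-j}(j+1-k)\le\frac23l_k(x^k)$.
- If $j>\max\{k,N\}$, then $l_j(x^k)=\sum_{i=k+1}^{j+1}d_i(\nu_i-\nu_j)\le3^{-j}d_{j+1}\le\frac13l_k(x^k)$.

Since the $l_j$ have a common Lipschitz constant, $c=l_k$ near $x^k$. Thus $c(x^k)>0$, $\partial c(x^k)=\{n^k\}$ and $C_k=\{x:l_k(x)\le0\}$.

It remains to check that $x^{k+1}=P_{C_k}y^k$. As $l_k(x^{k+1})=0$, we need $\theta_kv^k-v^{k+1}$ to be a nonnegative multiple of $n^k$. For $k\le N$ this vector is $(\theta_k-1,0)$, as required. For $k>N$ it is orthogonal to $(1,\nu_k)$ by (5.2), and its inner product with $n^k$ is $3^{-k}d_{k+1}>0$. Hence $\{x^k\}$ is a run of Algorithm 3.1 that never stops.

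In particular, let $\tau_k\equiv\theta\in(0,1)$ and $N=0$. Then $d_k$ decays geometrically, so eventually $\theta_k=\theta$, and $d_{k+1}/d_k\to\theta$. Since $\|x^k-x^*\|\ge d_{k+1}$, we get $R\ge\theta$.

Moreover, $c(x^*)=0$, while $l_j(x^*)<0$ for each $j$. For every $J$, it follows that $c=\sup_{j\ge J}l_j$ near $x^*$. The subgradients there lie in the segment $\{(\nu,-1):\nu_J\le\nu\le1/2\}$, which shrinks to a point as $J\to\infty$. Therefore $m(x^*)=M_c(x^*)$ and $\kappa(x^*)=1$. So the value $\theta$ in Theorem 3.1(b) is attained whenever $\theta>\theta^*(\kappa)$.

**Example 5.3** (no interior solution). Let $H^1=H^2=\ell^2$, $A=I$, $q\equiv-1$ and $c(x)=\max_j|x_j-1/j|$. The only solution is $s=(1/j)_{j\ge1}$. Start from $x^0=x^1=0$, and choose each $\xi^k$ to be a signed coordinate vector. Whatever the inertial parameters are, $x^k$ has at most $k-1$ nonzero coordinates. Hence
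$$\|x^k-s\|^2\ge\sum_{j\ge k}j^{-2}>\frac1k .$$
Thus assumptions (1) and (2) alone give neither linear convergence nor finite termination.

## References

[1] F. Alvarez and H. Attouch, An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping, *Set-Valued Analysis*, **9** (2001), 3–11.

[2] H. H. Bauschke and J. M. Borwein, On projection algorithms for solving convex feasibility problems, *SIAM Review*, **38** (1996), 367–426.

[3] H. H. Bauschke, M. N. Dao, D. Noll and H. M. Phan, On Slater's condition and finite convergence of the Douglas–Rachford algorithm for solving convex feasibility problems in Euclidean spaces, *Journal of Global Optimization*, **65** (2016), 329–349.

[4] C. Byrne, Iterative oblique projection onto convex sets and the split feasibility problem, *Inverse Problems*, **18** (2002), 441–453.

[5] Y. Censor and T. Elfving, A multiprojection algorithm using Bregman projections in a product space, *Numerical Algorithms*, **8** (1994), 221–239.

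[6] P. L. Combettes, Quasi-Fejérian analysis of some optimization algorithms, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 115–152.

[7] Y. Dang, J. Sun and H. Xu, Inertial accelerated algorithms for solving a split feasibility problem, *Journal of Industrial and Management Optimization*, **13** (2017), doi:10.3934/jimo.2016078.

[8] A. R. De Pierro and A. N. Iusem, A finitely convergent "row-action" method for the convex feasibility problem, *Applied Mathematics and Optimization*, **17** (1988), 225–235.

[9] Q. Deng, G. Lan and Z. Lin, Uniformly optimal and parameter-free first-order methods for convex and function-constrained optimization, arXiv:2412.06319.

[10] M. Fukushima, A finitely convergent algorithm for convex inequalities, *IEEE Transactions on Automatic Control*, **27** (1982), 1126–1127.

[11] J.-L. Goffin, The relaxation method for solving systems of linear inequalities, *Mathematics of Operations Research*, **5** (1980), 388–414.

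[12] V. I. Kolobov, S. Reich and R. Zalas, Finitely convergent deterministic and stochastic iterative methods for solving convex feasibility problems, *Mathematical Programming*, **194** (2022), 1163–1183.

[13] J. J. Maulén, I. Fierro and J. Peypouquet, Inertial Krasnoselskii–Mann iterations, arXiv:2210.03791.

[14] T. S. Motzkin and I. J. Schoenberg, The relaxation method for linear inequalities, *Canadian Journal of Mathematics*, **6** (1954), 393–404.

[15] Y. Nesterov, *Introductory Lectures on Convex Optimization*, Kluwer, 2004.

[16] B. O'Donoghue and E. Candès, Adaptive restart for accelerated gradient schemes, *Foundations of Computational Mathematics*, **15** (2015), 715–732.

[17] C. C. Okeke, A. Adamu and K. O. Okorie, Strong convergence theorem involving two-step inertial technique without on-line rule for split feasibility problem, *Journal of Nonlinear Modeling and Analysis*, **7** (2025), 1307–1331.

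[18] Z. Opial, Weak convergence of the sequence of successive approximations for nonexpansive mappings, *Bulletin of the American Mathematical Society*, **73** (1967), 591–597.

[19] B. T. Polyak, Minimization of unsmooth functionals, *USSR Computational Mathematics and Mathematical Physics*, **9** (1969), 14–29.

[20] B. T. Polyak, Random algorithms for solving convex inequalities, in *Inherently Parallel Algorithms in Feasibility and Optimization and Their Applications*, Elsevier, 2001, 409–422.

[21] Y. Shehu and A. Gibali, New inertial relaxed method for solving split feasibilities, *Optimization Letters*, **15** (2021), 2109–2126.

[22] J. Wang, Y. Hu, C. Li and J.-C. Yao, Linear convergence of CQ algorithms and applications in gene regulatory network inference, *Inverse Problems*, **33** (2017), 055017.

[23] H.-K. Xu, Iterative methods for the split feasibility problem in infinite-dimensional Hilbert spaces, *Inverse Problems*, **26** (2010), 105018.

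[24] Q. Yang, The relaxed CQ algorithm solving the split feasibility problem, *Inverse Problems*, **20** (2004), 1261–1266.
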